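\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\FF}{\mathbb{F}}

\begin{document}
\title{Combinatorial Multi-access Coded Caching Within a Factor $2(r+1)$ of the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A coded placement is given for the multi-access network with $N$ files, $C$ caches of size $M<N/r$, and one user for every set of $r$ caches. For sufficiently large files it approaches the rate $\binom{N/M-1}{r}$, whatever the number of caches. Together with a lower bound for arbitrary placement and delivery, this determines the optimal rate within a factor $2(r+1)$ for all $C$, $N$ and $M$. The earlier schemes for this network can be suboptimal by a factor superexponential in $r$. For fixed $r$ and integer $N/M$, with at least as many files as users, the new rate is asymptotically optimal as $C\to\infty$ among linear schemes that store each file with an MDS code. A second scheme, for $r<N/M<r+1$, is within a factor $1/(r+1-N/M)$ of the unrestricted optimum.
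\end{abstract}

\section{Introduction}
Coded caching \cite{MaN} fills the caches of a network so that one broadcast transmission can later serve many users. In its multi-access version the users have no storage of their own, and each of them reads several shared caches. Cyclic access patterns were studied first \cite{HKD}, followed by patterns obtained from combinatorial designs \cite{KNS,CWEC}.

This paper concerns the \emph{combinatorial} network of Muralidhar, Katyal and Rajan \cite{MKR}. It has $N$ files, $C$ caches of size $M$ files, and $K=\binom Cr$ users, one for each set of $r$ caches. We write $R^*(M)$ for its optimal worst-case rate, with no restriction on placement or delivery. The closest earlier results are recalled below.

\subsection*{Known results for the combinatorial network}
\subsubsection{Muralidhar-Katyal-Rajan (MKR) Scheme \cite{MKR}}
For an integer $t=CM/N$, the uncoded placement of \cite{MaN} supports the rate
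\begin{equation}\label{mkr}
R_t=\frac{\binom{C}{t+r}}{\binom Ct}=\frac{\binom{C-t}{r}}{\binom{t+r}{r}}.
\end{equation}
For fixed $M/N$ this tends to $(N/M-1)^r$ as $C\to\infty$.

\subsubsection{Brunero-Elia Bound \cite{BE}}
When $N\ge K$, the MKR scheme is optimal under uncoded placement. Any improvement in that case needs coding in the caches.

\subsubsection{Namboodiri-Rajan (NR) Scheme \cite{NR}}
Maximum distance separable (MDS) codes are used to remove the redundancy among the caches of a user. The rate $R_t$ is then achieved at the memory given by
\begin{equation}\label{nr}
1-\frac{rM}{N}=\binom{C-t}{r}\Big/\binom Cr.
\end{equation}
The same work gives a scheme for small caches, a lower bound, and optimality results at the two ends of the memory range. It proves a multiplicative gap of $21$ for $r=2$ and $N\ge K$.

\subsubsection{Yu-Maddah-Ali-Avestimehr Bound \cite{YMA}}
For dedicated caches, that is $r=1$, the optimal rate is known within a factor $2.00884$.

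\subsection{Our Contributions}
Put $m=N/M$. An MDS code gives rate zero when $m\le r$, so let $m>r$.
\begin{itemize}
\item We prove $R^*(M)\le\binom{m-1}{r}$ for all $C$ and $N$ (Theorem~\ref{ach}). For many caches and fixed $rM/N$, this improves on the MKR and NR schemes by a factor of at least $r!\,e^{-O(r)}$.
\item Our main result (Theorem~\ref{gap}) is that
\[
\Bigl(1-\frac rm\Bigr)\min\Bigl\{\binom mr,\binom Cr,N\Bigr\}
\]
lies between $R^*(M)$ and $2(r+1)R^*(M)$ for all parameters. For $r=2$ the gap falls from $21$ to $6$, and the condition $N\ge K$ is removed.
\item For $m<r+1$, a second scheme has gap at most $1/(r+1-m)$ (Theorem~\ref{high}).
\item For integer $m$ and $N\ge K$, the optimal rate under linear MDS placement of each file and linear delivery tends to $\binom{m-1}{r}$ as $C\to\infty$ (Theorem~\ref{mds}). For large $r$, other placements can do better (Corollary~\ref{sep}).
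\end{itemize}
Both schemes need a far larger subpacketization than the MKR scheme.

{\it Notations:} We write $[n]=\{1,\dots,n\}$, and $\binom xr=x(x-1)\cdots(x-r+1)/r!$ for real $x$. A word is a finite sequence of letters, with repetition allowed. The length of a word $w$ is $|w|$, the concatenation of $v$ and $u$ is $vu$, and the empty word is $\varepsilon$.

\section{The Proposed Schemes}
The files $W_1,\dots,W_N$ are independent and uniform, each with $F$ symbols from a finite field. Cache $c\in[C]$ holds a function $Z_c$ of the files, of at most $MF$ symbols. A user is named by the $r$-subset $U\subseteq[C]$ that it reads, and its demand is $d_U$. After learning the demands, the server broadcasts at most $RF$ symbols, and every user must recover its file without error. The optimal rate $R^*(M)$ is the infimum of $R$ over all fields, file sizes and schemes.

In the MKR scheme a subfile is indexed by a set of caches. In our main scheme it is indexed by a set of \emph{words} whose letters are caches. Fix a rational $p\in(0,1)$ and an integer $\ell\ge r$. Let $\cA$ be the set of nonempty words over $[C]$ of length at most $\ell$. For $U\subseteq[C]$, let $\cA_U$ consist of the words in $\cA$ whose set of letters is exactly $U$. For $|U|=j\le\min\{\ell,C\}$ and $T\subseteq\cA$, define
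\[
\sigma_j=\sum_{w\in\cA_U}p^{|w|},\qquad \|T\|=\sum_{w\in T}|w|.
\]
Choose a positive integer $L$ such that $Lp^k$ and all $Lp^k/\sigma_j$, $j\ge1$, are integers for $0\le k\le\|\cA\|+\ell$. The symbols may lie in any finite field of characteristic two.

\subsubsection*{Placement Phase}
File $W_n$ is split into subfiles $W_{n,T}$, $T\subseteq\cA$, where $W_{n,T}$ has $Lp^{\|T\|}$ symbols. Thus $F=L\sum_Tp^{\|T\|}$. For every $n$ and $T$, cache $c$ stores
\begin{equation}\label{place}
Z_{c,n,T}=W_{n,T\cup\{c\}}\oplus\bigoplus_{u\in T}W_{n,(T\setminus\{u\})\cup\{cu\}}.
\end{equation}
A term is omitted if the word to be inserted, $c$ or $cu$, is already in $T$ or is longer than $\ell$. Each remaining term has $Lp^{\|T\|+1}$ symbols. A cache therefore holds at most $pF$ symbols per file, and $M=pN$ suffices.

\begin{rem}
The placement does not depend on $r$, provided $r\le\ell$. The MKR placement also has this property, while the NR placement does not.
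\end{rem}

\subsubsection*{Delivery Phase}
For each user $U$, fix an order on $\cA_U$. Cut a string of $Lp^k$ symbols into consecutive segments, one for each $w\in\cA_U$, with segment $w$ of length $Lp^{k+|w|}/\sigma_r$. These lengths add up to $Lp^k$. Let $\pi_w$ be the linear map that extracts segment $w$. For every $S\subseteq\cA$ the server sends
\begin{equation}\label{deliv}
Y_S=\bigoplus_{|U|=r}\ \bigoplus_{w\in S\cap\cA_U}\pi_w\bigl(W_{d_U,S\setminus\{w\}}\bigr).
\end{equation}
Every term has $Lp^{\|S\|}/\sigma_r$ symbols, so the rate is at most $1/\sigma_r$.

The subfile sizes and the form of \eqref{deliv} follow the decentralized scheme of \cite{MaN2}, with words in place of users. However, a user cannot in general decode from a single $Y_S$. It adds several transmissions, chosen so that the interference becomes a sum of stored symbols.

To describe these sums, let $P$ be the $\FF_2$-vector space with basis $e_T$, $T\subseteq\cA$, graded by $\deg e_T=\|T\|$. For $w\in\cA$, define linear maps by
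\begin{align*}
\partial_we_T&=e_{T\setminus\{w\}}\ \text{if } w\in T, \text{ and $0$ otherwise},\\
\iota_we_T&=e_{T\cup\{w\}}\ \text{if } w\notin T, \text{ and $0$ otherwise}.
\end{align*}
Let $\partial_\varepsilon$ and $x_\varepsilon$ be the identity, and put
\[
x_c=\sum_{0\le|u|<\ell}\iota_{cu}\partial_u,\qquad x_{c_1\cdots c_j}=x_{c_1}\cdots x_{c_j}.
\]
Each $x_c$ raises the degree by one. These operators are a binary form of the classical vector fields associated with iterated integrals; see \cite{Reu} for the underlying algebra. Only the following property is needed.

\begin{lem}\label{comm}
Let $v$ be a word over $U$, let $w\in\cA\cup\{\varepsilon\}$, and let $y\in P$. Modulo $J_U=\sum_{c\in U}x_cP$,
\[
\partial_wx_vy\equiv
\begin{cases}
\partial_uy&\text{if } w=vu,\\
0&\text{if $v$ is not a prefix of $w$.}
\end{cases}
\]
\end{lem}
\begin{IEEEproof}
The deletion maps commute with one another. Also $\partial_w$ commutes with $\iota_{w'}$ for $w'\ne w$, and $\partial_w\iota_w+\iota_w\partial_w$ is the identity for $w\in\cA$. In characteristic two this gives
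\[
\partial_wx_c=x_c\partial_w+
\begin{cases}
\partial_{w'}&\text{if } w=cw',\\
0&\text{otherwise.}
\end{cases}
\]
We use induction on $|v|$, the case $v=\varepsilon$ being trivial. Let $v=cv'$. Since $x_c\partial_wx_{v'}y\in J_U$, the vector $\partial_wx_vy$ is congruent to $\partial_{w'}x_{v'}y$ if $w=cw'$, and to zero otherwise. The induction hypothesis for $v'$ completes the proof.
\end{IEEEproof}

\begin{lem}\label{dec}
For every rational $p\in(0,1)$ and all demands, each user recovers its file from \eqref{place} and \eqref{deliv}.
\end{lem}
\begin{IEEEproof}
Extend $W_n(e_T)=W_{n,T}$ and $Y(e_S)=Y_S$ linearly within each degree. Equation \eqref{place} says that $Z_{c,n,T}=W_n(x_ce_T)$. The space $J_U$ is spanned by the homogeneous vectors $x_ce_T$, $c\in U$. Hence user $U$ knows $W_n(y)$ for every $n$ and every homogeneous $y\in J_U$.

Fix $T\subseteq\cA$ and $v\in\cA_U$. From the broadcast the user computes
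\[
Y(x_ve_T)=\bigoplus_{|U'|=r}\ \bigoplus_{w\in\cA_{U'}}\pi_w\bigl(W_{d_{U'}}(\partial_wx_ve_T)\bigr).
\]
By Lemma~\ref{comm}, it can cancel every term in which $v$ is not a prefix of $w$. If $w=vu\in\cA_{U'}$, then $U\subseteq U'$, and so $U'=U$. After removing the known parts of these terms as well, the user is left with
\[
\pi_v(W_{d_U,T})\oplus\bigoplus_{u\in T:\ vu\in\cA_U}\pi_{vu}\bigl(W_{d_U,T\setminus\{u\}}\bigr).
\]
It decodes the subfiles in order of increasing $|T|$, so the sum over $u$ is already known. It thus obtains $\pi_v(W_{d_U,T})$ for all $v\in\cA_U$, and these segments make up $W_{d_U,T}$.
\end{IEEEproof}

\begin{thm}\label{ach}
For all $C\ge r\ge1$, all $N$, and every real $m=N/M>r$,
\[
R^*(M)\le\binom{m-1}{r}=\Bigl(1-\frac rm\Bigr)\binom mr.
\]
\end{thm}
\begin{IEEEproof}
Take a rational $p\le1/m$. A word whose set of letters is $U$ has a unique factorization $c_1u_1c_2u_2\cdots c_ru_r$. Here $c_1,\dots,c_r$ lists $U$ in order of first appearance, and $u_j$ is a possibly empty word over $\{c_1,\dots,c_j\}$. Since $rp<1$,
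\[
\lim_{\ell\to\infty}\sigma_r=r!\prod_{j=1}^r\frac{p}{1-jp}=\binom{1/p-1}{r}^{-1}.
\]
By Lemma~\ref{dec}, the rate $1/\sigma_r$ is achievable for each $\ell$. Let $\ell\to\infty$ and then $p\to1/m$.
\end{IEEEproof}

\subsection{Examples}
Let $r=\ell=2$ and $C\ge3$. Each subfile is delivered in two halves. We follow user $\{1,2\}$ as it decodes the half $v=12$, and write $d_{ij}$ for $d_{\{i,j\}}$.

\begin{exmp}
For $T=\{3\}$,
\[
x_1x_2e_T=e_{\{1,2,3\}}+e_{\{12,3\}}+e_{\{2,13\}}+e_{\{1,23\}}.
\]
The four corresponding transmissions add up to
\[
\pi_{12}(W_{d_{12},\{3\}})\oplus\pi_{13}(W_{d_{13},\{2\}})\oplus\pi_{23}(W_{d_{23},\{1\}}).
\]
The last two terms are known because $Z_{c,n,\emptyset}=W_{n,\{c\}}$. This sum has the form of an MKR transmission with $t=1$.
\end{exmp}

\begin{exmp}
For $T=\{13\}$, we have $x_1x_2e_T=e_{\{1,2,13\}}+e_{\{12,13\}}$. The two transmissions add up to
\[
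\pi_{12}(W_{d_{12},\{13\}})\oplus\pi_{13}\bigl(W_{d_{13},\{1,2\}}\oplus W_{d_{13},\{12\}}\bigr).
\]
The interference is a segment of $Z_{1,d_{13},\{2\}}$, which is stored in cache $1$.
\end{exmp}

\subsection{A Scheme for Large Caches}
The next scheme is a Reed-Solomon code whose evaluation points are commuting shift operators. Indexing the symbols by all functions on a set is an idea borrowed from amortized conditional disclosure of secrets \cite{AA}. The delivery is of the partition type used in \cite{YCTC}.

\begin{thm}\label{high}
For all $C\ge r$, all $N$, and $r<m=N/M<r+1$,
\[
1-\frac rm\le R^*(M)\le\frac{1-r/m}{r+1-m}.
\]
\end{thm}
\begin{IEEEproof}
One user can decode the library from $N$ broadcasts, so $NR+rM\ge N$. This is the lower bound. For the upper bound it suffices, by approximating $m$ from above, to treat $m=r+a/b$ with integers $0<a<b$.

\emph{Placement.} Choose a field $\FF$ with nonzero elements $\lambda_1,\dots,\lambda_C$ whose squares are distinct. Let $\Omega$ be the set of all maps $\omega:\FF_2^C\to[b]$. Let $\mathcal V$ be the space of functions $\Omega\to\FF^{b-a}$, with the coordinates of $\FF^{b-a}$ numbered $a+1,\dots,b$. Write $\mathbf 1_U\in\FF_2^C$ for the indicator vector of $U$, and define
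\[
(A_cv)(\omega)=\lambda_c\,v\bigl(\omega(\,\cdot+\mathbf 1_{\{c\}})\bigr),\qquad v\in\mathcal V.
\]
These operators are invertible and commute. Their differences are invertible, since $(A_c-A_{c'})(A_c+A_{c'})=\lambda_c^2-\lambda_{c'}^2$.

A file is a tuple $(v_0,\dots,v_r)\in\mathcal V^{r+1}$ with $v_r(\omega)=0$ whenever $\omega(0)>a$. Hence $F=m\dim\mathcal V$. For each file, cache $c$ stores $\sum_iA_c^iv_i$, which has $F/m$ symbols.

For a user $U$, consider the polynomial
\[
g(z)=\sum_{i=0}^rz^iv_i-\prod_{c\in U}(z-A_c)\,v_r.
\]
It has degree less than $r$, and substituting $z=A_c$, $c\in U$, gives the content of cache $c$. The Vandermonde matrix of these commuting operators is invertible, so the user knows $g$ for every file. Its constant term is $v_0-(-1)^r\prod_{c\in U}A_c\,v_r$. This has two consequences. First, the user knows $v_0(\omega)$ whenever $\omega(\mathbf 1_U)>a$. Second, if it learns all of $v_0$, it obtains $v_r$ and then the whole file.

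\emph{Delivery.} Let $\omega^{U,i}$ be $\omega$ with its value at $\mathbf 1_U$ replaced by $i$. For every $\omega\in\Omega$ and $i\in[a]$, send the symbol
\[
\sum_{U:\ \omega(\mathbf 1_U)>a}\bigl[v_0^{(d_U)}(\omega^{U,i})\bigr]_{\omega(\mathbf 1_U)},
\]
where $v_0^{(n)}$ belongs to file $n$ and the subscript selects a coordinate. A user $U$ in this sum knows all the other terms, because $\omega^{U',i}(\mathbf 1_U)=\omega(\mathbf 1_U)>a$ for $U'\ne U$. As $\omega$ and $i$ vary, its own terms cover all missing coordinates of $v_0^{(d_U)}$. The rate is
\[
\frac{a|\Omega|}{m(b-a)|\Omega|}=\frac{1-r/m}{r+1-m}.
\]
\end{IEEEproof}

\section{Performance analysis}
We compare the proposed rates with a bound valid for all schemes, then with the MKR and NR schemes, and finally with all linear schemes that use MDS placement.

\subsection{Comparison with the Optimal Rate}
\begin{thm}\label{gap}
Let $C\ge r\ge1$, $N\ge1$ and $m=N/M>r$. Put
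\[
B=\min\Bigl\{\binom mr,K,N\Bigr\},\qquad \bar R=\Bigl(1-\frac rm\Bigr)B.
\]
Then
\[
\frac{\bar R}{2(r+1)}\le\frac{\bar R}{(r+1)(1+B/N)}\le R^*(M)\le\bar R.
\]
\end{thm}
\begin{IEEEproof}
\emph{Upper bound.} If $B=\binom mr$, apply Theorem~\ref{ach}. Otherwise take a rational $p\le1/m$ and encode each file with a long MDS code. Give each cache $pF$ coded symbols of its own, and broadcast $(1-rp)F$ further coded symbols of each requested file. The rate is at most $(1-rp)\min\{K,N\}$. Now let $p\to1/m$.

\emph{Lower bound.} Let $a=\min\{\lfloor m\rfloor,C\}$ and $n=\min\{\binom ar,N\}$, so that $n\le B\le N$. List the $r$-subsets of $[a]$ as $U_1,U_2,\dots$ with $s_i=\max U_i$ nondecreasing. Consider any scheme of rate $R$, and measure entropy in units of one file.

The first step adapts Lemma~2 of \cite{YMA} and the averaging used there. For a permutation $\rho$ of $[N]$, let $X$ be the broadcast for a demand in which $U_i$ requests file $\rho(i)$ for all $i\le n$. Put $D_i=(Z_1,\dots,Z_{s_i},W_{\rho(1)},\dots,W_{\rho(i-1)})$. Since $X$ and $D_i$ determine $W_{\rho(i)}$,
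\[
H(X|D_i)=H(W_{\rho(i)}|D_i)+H(X|D_i,W_{\rho(i)}).
\]
For $i<n$ the last term is at least $H(X|D_{i+1})$. Summing over $i$ and averaging over a uniform $\rho$ gives
\begin{equation}\label{chain}
R\ge\sum_{i=1}^nh_{s_i}(i),
\end{equation}
where
\[
h_s(i)=\mathbb E_\rho H(W_{\rho(i)}|Z_1,\dots,Z_s,W_{\rho(1)},\dots,W_{\rho(i-1)}).
\]
Conditioning and the symmetry in $\rho$ show that $h_s(i)$ is nonincreasing in $s$ and in $i$. The chain rule gives $\sum_{j=1}^Nh_s(j)\ge N-sM$. Hence, for $i\le n$,
\[
N-s_iM\le\sum_{j<i}h_{s_j}(j)+Nh_{s_i}(i)\le R+Nh_{s_i}(i).
\]
Substituting this in \eqref{chain}, we get
\begin{equation}\label{lb}
\Bigl(1+\frac nN\Bigr)R\ge\sum_{i=1}^n\Bigl(1-\frac{s_i}{m}\Bigr).
\end{equation}

It remains to show that the right side is at least $\bar R/(r+1)$. Counting the $(r+1)$-subsets of $[a]$ by their $r$ smallest elements gives $\sum_{i\le\binom ar}(a-s_i)=\binom a{r+1}$. Therefore
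\begin{equation}\label{tot}
\sum_{i\le\binom ar}(m-s_i)=(m-a)\binom ar+\binom a{r+1}.
\end{equation}
This is at least $\frac{m-r}{r+1}\binom ar$. The summands are nonincreasing, so the right side of \eqref{lb} is at least $n(1-r/m)/(r+1)$. If $n=N$ or $a=C$, then $n=B$ and we are done.

Otherwise $a=\lfloor m\rfloor$ and $n=\binom ar$. The right side of \eqref{tot} is then the value at $m$ of the chord of $x\mapsto\binom x{r+1}$ over $[a,a+1]$. This polynomial is convex for $x\ge r$. So the right side of \eqref{lb} is at least
\[
\frac1m\binom m{r+1}=\frac{1-r/m}{r+1}\binom mr\ge\frac{\bar R}{r+1}.
\]
\end{IEEEproof}

\begin{rem}
Let $N\ge K$ and $N/C\le M<N/r$, so that $\bar R=\binom{m-1}r$. Multiplying the memory by $\lambda\ge1$ either gives rate zero or divides this expression by at least $\lambda^r$, because $m/\lambda-j\le(m-j)/\lambda$. Hence the proposed rate at memory $(2r+2)^{1/r}M$ is at most $R^*(M)$. This memory factor tends to $1$ as $r$ grows.
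\end{rem}

\subsection{Comparison with the MKR Scheme \cite{MKR}}
Let $m=C/t>r$. Since $C-t-j+1\ge C-jt$ for $j\ge1$, equation \eqref{mkr} gives
\[
\frac{R_t}{\binom{m-1}r}=\frac{t^r}{\binom{t+r}r}\prod_{j=1}^r\frac{C-t-j+1}{C-jt}\ge\prod_{j=1}^r\frac{jt}{t+j}.
\]
The last product exceeds $1$ whenever $r\ge2$ and $t\ge4$, and it tends to $r!$ as $t\to\infty$. For small $t$ the MKR scheme can be the better one. At $t=1$ its rate is $\binom{m-1}r/(r+1)$, which matches the lower bound of Theorem~\ref{gap} as $N\to\infty$.

\subsection{Comparison with the NR Scheme \cite{NR}}
Fix $r\ge2$, and let $C\to\infty$ with $t/C\to\tau\in(0,1)$. By \eqref{mkr} and \eqref{nr}, the NR rate tends to $(1-\tau)^r/\tau^r$, and the limiting value of $\mu=r/m$ satisfies $1-\mu=(1-\tau)^r$. The ratio of the NR rate to $\binom{m-1}r$ thus tends to
\begin{equation}\label{ratio}
\frac1{\tau^r\binom mr}\ge r!\Bigl(\frac{\mu}{-\ln(1-\mu)}\Bigr)^r.
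\end{equation}
Here we used $\binom mr\le m^r/r!$ and $r\tau\le-\ln(1-\mu)$. For fixed $\mu$, the gap between the NR rate and $R^*$ is therefore superexponential in $r$.

The limiting ratio also exceeds $1$ for every $r\ge2$ and every $\tau$. The function $\Gamma(x)=\prod_{j=1}^r(x+j)^{1/r}$ is strictly concave on $[-1,\infty)$. With $k=m-r>0$ we have $1-\tau=\Gamma(k-1)/\Gamma(k)$, and so
\[
\tau\binom mr^{1/r}=\frac{\Gamma(k)-\Gamma(k-1)}{\Gamma(0)-\Gamma(-1)}<1.
\]
Table~\ref{tab} gives values for a finite network. The NR entries use memory sharing between adjacent corner points.

\begin{table}
\caption{Rates for $C=100$, $M/N=1/10$ and $N\ge K$}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|}
\hline
$r$&MKR&NR&Theorem~\ref{ach}&Lower bound\\\hline\hline
2&60.7&55.4&36&11.8\\\hline
3&411&305&84&20.9\\\hline
5&14635&4942&126&20.9\\\hline
8&$1.77\times10^6$&$2.85\times10^4$&9&0.99\\\hline
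\end{tabular}
\end{table}

\subsection{Comparison with Schemes Using MDS Placement}
Let $m=N/M$ be an integer with $r<m\le C$. Call a placement \emph{MDS} if each cache stores $F/m$ linear combinations of the symbols of each file separately, and any $m$ caches determine every file. The code may be a vector code and may depend on the file. Let $R_{\rm MDS}$ be the infimum of the rates of schemes with MDS placement and linear delivery.

\begin{thm}\label{mds}
If $N\ge K$ and $m=N/M$ is an integer with $r<m\le C$, then
\[
\Bigl(1-\frac{r(m-r)}{C-r}\Bigr)\binom{m-1}r\le R_{\rm MDS}\le\binom{m-1}r.
\]
\end{thm}
\begin{IEEEproof}
\emph{Upper bound.} We perturb \eqref{place} into an MDS placement. Take $p=1/m$ and $\ell\ge m$. Let $G_c$ be the binary $(F/m)\times F$ matrix of \eqref{place}, with zero rows retained. For an $m$-subset $I\subseteq[C]$, let $G_I$ be the square matrix formed by stacking the $G_c$, $c\in I$.

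Apply Lemma~\ref{dec} with access degree $m$. A file is determined by the caches in $I$ and $F/\sigma_m$ further symbols, so $G_I$ has rank at least $F-F/\sigma_m$. There is thus a binary matrix $E^I$ of rank at most $F/\sigma_m$ such that $G_I+E^I$ is invertible. Let $E^I_c$ be its row block for $c\in I$, let $E^I_c=0$ for $c\notin I$, and set
\[
G'_c=G_c+\sum_I\alpha_IE^I_c.
\]
Each $\det G'_I$ is a nonzero polynomial in the $\alpha$'s, as is seen by taking $\alpha_I=1$ and the others zero. Over a large extension of $\FF_2$, all these determinants can be made nonzero together. The matrices $G'_c$ then form an MDS placement.

In addition to \eqref{deliv}, the server describes every vector $E^IW_n$, at an extra rate of at most $N\binom Cm/\sigma_m$. Each user can then compute $G_cW_n$ for its caches and decode as before. Every word length from $m$ to $\ell$ contributes at least $m!/m^m$ to $\sigma_m$. So the extra rate vanishes as $\ell\to\infty$, while $1/\sigma_r\to\binom{m-1}r$.

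\emph{Lower bound.} Take distinct demands and set the unrequested files to zero. Let $V_U$ be the space of linear forms in the file requested by $U$. The broadcast spans a subspace $X\subseteq\bigoplus_UV_U$ of dimension at most $RF$. Cache $c$ spans $Z_c=\bigoplus_UZ_{c,U}$, where $Z_{c,U}\subseteq V_U$. The MDS property says that
\begin{equation}\label{direct}
V_U=\bigoplus_{c\in I}Z_{c,U}\quad\text{whenever } |I|=m.
\end{equation}
Let $Q_U$ be a complement of $\sum_{c\in U}Z_{c,U}$ in $V_U$. Its dimension is $D=(1-r/m)F$. Decodability means $V_U\subseteq X+\sum_{c\in U}Z_c$. So we can fix linear maps $\xi_U:Q_U\to X$ and $\phi_{c,U}:Q_U\to Z_c$ with
\[
q=\xi_U(q)+\sum_{c\in U}\phi_{c,U}(q),\qquad q\in Q_U.
\]
Let $\mathrm{pr}_c$ be the projection onto $\bigoplus_{U\not\ni c}V_U$. For an $m$-subset $I\ni c$, define
\begin{align*}
\Phi_c&=\mathrm{pr}_c\Bigl(\sum_{U\ni c}\phi_{c,U}(Q_U)\Bigr),\\
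\Phi_c(I)&=\Phi_c\cap\bigoplus_{U\subseteq I\setminus\{c\}}V_U.
\end{align*}
Then $\dim\Phi_c\le\binom{C-1}{r-1}D$. We claim that for every $m$-subset $I$,
\begin{equation}\label{claim}
\binom mrD\le RF+\sum_{c\in I}\dim\Phi_c(I).
\end{equation}

Let $(q_U)_{U\subseteq I}$ lie in the kernel of the map $\bigoplus_{U\subseteq I}Q_U\to X$ given by the $\xi_U$. Put $f_c=\sum_{U:\,c\in U\subseteq I}\phi_{c,U}(q_U)\in Z_c$, so that
\[
\sum_{U\subseteq I}q_U=\sum_{c\in I}f_c.
\]
The left side has no component in $V_{U'}$ for $U'\not\subseteq I$. By \eqref{direct}, neither does any single $f_c$. Thus $\mathrm{pr}_cf_c\in\Phi_c(I)$.

If all the vectors $\mathrm{pr}_cf_c$ vanish, then only the $f_c$ with $c\in U$ have a component in $V_U$. This gives $q_U\in\sum_{c\in U}Z_{c,U}$, and hence $q_U=0$, for every $U\subseteq I$. The kernel therefore embeds in $\bigoplus_{c\in I}\Phi_c(I)$, which proves \eqref{claim}.

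We now average over $I$. Fix a basis of each $V_U$, and choose $\dim\Phi_c$ coordinates onto which $\Phi_c$ projects injectively. All of them belong to spaces $V_U$ with $c\notin U$. The dimension of $\Phi_c(I)$ is at most the number of chosen coordinates with $U\subseteq I\setminus\{c\}$. For a uniform $m$-subset $I$ containing $c$, each coordinate is counted with probability $\binom{m-1}r/\binom{C-1}r$. The mean of the sum in \eqref{claim} is thus at most
\[
m\,\frac{\binom{m-1}r}{\binom{C-1}r}\binom{C-1}{r-1}D=\frac{r(m-r)}{C-r}\binom{m-1}rF.
\]
Since $\binom mrD=\binom{m-1}rF$, the lower bound follows.
\end{IEEEproof}

At $m=r+1$, Theorem~\ref{mds} gives $R_{\rm MDS}\to1$ as $C\to\infty$. The next result shows that the restriction on the placement cannot be dropped.

\begin{cor}\label{sep}
For all $C\ge r$ and all $N$,
\[
R^*\Bigl(\frac N{r+1}\Bigr)\le5\sqrt{\frac{1+\ln r}{r}}.
\]
\end{cor}
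\begin{IEEEproof}
Let $\eta=1/(1+\ln r)$ and $\delta=\frac12\sqrt{\eta/r}$. At $m_1=r+1-\delta$, Theorem~\ref{high} bounds the rate by $1/(\delta r)$. At $m_2=r+1+\eta$, Theorem~\ref{ach} bounds it by $\prod_{j=1}^r(1+\eta/j)\le e$. Memory sharing reaches $M=N/(r+1)$ when the scheme at $m_2$ is given the weight
\[
\frac{\delta m_2}{(\delta+\eta)(r+1)}\le\frac{3\delta}{2\eta}.
\]
The resulting rate is at most $(2+3e/4)/\sqrt{\eta r}<5/\sqrt{\eta r}$.
\end{IEEEproof}

\section{Conclusion}
With coded placement and large files, the many-cache rate $(N/M-1)^r$ of the MKR scheme can be lowered to $\binom{N/M-1}{r}$ for every $0<M<N/r$. This determines the optimal rate of the combinatorial network within a factor $2(r+1)$ for all parameters. The exact trade-off under unrestricted placement is not determined here, and by Corollary~\ref{sep} it can lie below the binomial rate even with many caches. Two further questions remain open: whether the gap can be made independent of $r$ at all memory sizes, and whether similar gains are possible with moderate subpacketization.

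\end{document}
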